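\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Exact one-sided concentration near the mean\\ of multivariate log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum of $P(X_1>0,\,|X|<\de)$ over all isotropic log-concave random vectors $X$ in $\R^n$ is found for every $n\ge2$ and $0<\de\le c_0\sqrt n$, where $c_0>0$ is an absolute constant. The minimizer is unique, and it is an exponential density restricted to an ellipsoid. For all $\de>0$, the infimum is determined up to absolute constant factors. The latter result uses a sharp lower bound on the probabilities of small balls about the mean, valid for every norm and with no symmetry assumed of the distribution.
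\end{abstract}

\section{Summary and discussion}

Write $L_n$ for the class of random vectors $X$ in $\R^n$ that have a log-concave p.d.f., mean $0$ and identity covariance matrix. For $\de>0$, put
\[
H_\de:=\{x\in\R^n\colon x_1>0,\ |x|<\de\},\qquad p_n(\de):=\inf_{X\in L_n}P(X\in H_\de),
\]
where $|\cdot|$ is the Euclidean norm. The closed unit ball is $B^n$, and its volume is $\omega_n$.

For $\theta\ge0$, let $U_\theta$ have p.d.f.\ proportional to $e^{-\theta x_1}$ on $B^n$, and let
\[
Y_\theta:=(\Cov U_\theta)^{-1/2}(U_\theta-EU_\theta)\in L_n.
\]
With $I_\nu$ the modified Bessel function, define the following functions of $\theta>0$:
\begin{equation}\label{eq:par}
\ell:=\frac{I_{n/2+1}(\theta)}{I_{n/2}(\theta)},\quad
\si:=\theta\sqrt{\ell'},\quad
\ka:=\frac{\theta\ell'}{\ell},\quad
M:=\sqrt\ka\,\Big(\frac\ell{2\pi}\Big)^{n/2}\frac{e^{\theta\ell}}{I_{n/2}(\theta)}.
\end{equation}
The p.d.f.\ of $Y_\theta$ equals $Me^{-\si x_1}$ on an ellipsoid and vanishes elsewhere.

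\begin{theorem}\label{th:exact}
There is an absolute constant $c_0\in(0,1)$ such that, for all $n\ge2$ and $0<\de\le c_0\sqrt n$,
\[
p_n(\de)=P(Y_\theta\in H_\de)=M\int_{H_\de}e^{-\si x_1}\,dx,
\]
where $\theta$ is the only root in $(0,\infty)$ of the equation
\begin{equation}\label{eq:root}
\int_{H_\de}(1-\ka-\si x_1)\,e^{-\si x_1}\,dx=0.
\end{equation}
Every $X\in L_n$ with $P(X\in H_\de)=p_n(\de)$ has the same distribution as this $Y_\theta$.
\end{theorem}

Since $E|X|^2=n$, the theorem covers radii up to a fixed fraction of the typical length of $X$. In high dimensions the formula simplifies. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor}
As $n\to\infty$, uniformly in $0<\de\le c_0\sqrt n$,
\[
p_n(\de)=(1+o(1))\Big(\frac\de{\sqrt{n+2}}\Big)^n\min_{0\le\tau\le1/\sqrt2}e^{\tau^2+\tau^2\de^2/2}\,\Phi(-\tau\de).
\]
\end{corollary}

As $\theta\to\infty$, the ellipsoid opens into a paraboloid. The limiting distribution is that of
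\[
Y_\infty:=\Big(\frac{\mathcal E+|G|^2/2-s^2}s,\ G\Big)\in L_n,\qquad s:=\sqrt{\frac{n+1}2},
\]
where $\mathcal E$ is standard exponential and $G$ is an independent standard Gaussian vector in $\R^{n-1}$. The next result has no restriction on the radius. In it, $\asymp$ means that the ratio of the two sides lies between positive absolute constants.

\begin{theorem}\label{th:order}
For all $n\ge2$ and $\de>0$,
\[
p_n(\de)\asymp P(Y_\infty\in H_\de)\asymp
\begin{cases}
\dfrac{(\de/\sqrt n)^n}{1+\de}&\text{if }\de\le\sqrt n,\\[8pt]
\min\big(1,\ \de-\sqrt n+1/\sqrt n\big)&\text{if }\de\ge\sqrt n.
\end{cases}
\]
\end{theorem}

One step of its proof also gives an exact two-sided inequality, for an arbitrary norm.

\begin{theorem}\label{th:ball}
Let $X$ have a log-concave p.d.f.\ on $\R^n$, $n\ge1$, and let $EX=0$. Let $\|\cdot\|$ be continuous, positively homogeneous of degree $1$, and positive off the origin. For $p\ge1$, put $R:=\big(\frac{n+p}n\,E\|X\|^p\big)^{1/p}$. Then
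\[
P(\|X\|\le tR)\ge t^n\qquad\text{for all $t>0$ such that }\ t^n\le\frac p{2(n+p)}.
\]
If $\|\cdot\|$ is a norm, equality holds for the uniform distribution on its unit ball.
\end{theorem}

In particular, $\min_{X\in L_n}P(|X|<\de)=(\de/\sqrt{n+2})^n$ whenever the right-hand side is at most $1/(n+2)$. In that range, cutting the ball in half divides the least probability by a factor of order $1+\de$, which can be of order $\sqrt n$.

\bigskip

The problem comes from Pinelis \cite{P1}, who proved that $p_1(\de)\ge\de/(72(1+4.19\,\de))$. Theorem~\ref{th:order} is the multivariate form of that bound. He also conjectured that $\mathcal E-1$, which is $Y_\infty$ for $n=1$, is the minimizer. This cannot hold for small $\de$: the least p.d.f.\ value at $0$ in $L_1$ is $1/\sqrt{12}<1/e$, attained by the uniform distribution (Fradelizi \cite{F99}). For $n\ge2$, our results show that $Y_\infty$ is always optimal up to an absolute factor, and that it is never exactly optimal when $\de\le c_0\sqrt n$.

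On the line, exact bounds on the distribution function were found by Pinelis \cite{P2}, and sharp Chebyshev inequalities by Grechuk and Zabarankin \cite{GZ}. For $n=1$, the localization theorem of Fradelizi and Gu\'edon \cite{FG} reduces such problems to a few parameters. For $n\ge2$, no measure on a segment satisfies the covariance constraint, and that reduction is not available.

Pointwise lower bounds on p.d.f.'s near the origin, with losses exponential in $n$, were given by Lov\'asz and Vempala \cite{LV}. For $\de>1$, a pointwise bound says nothing about the part of $H_\de$ outside $B^n$, since the p.d.f.\ of $X\in L_n$ can vanish at any prescribed point there. Upper bounds on small-ball probabilities have been studied much more; see e.g.\ \cite{BM}.

Several of our devices are classical. The quadratic multiplier in \eqref{eq:mult} is a tilted form of the argument of Hensley \cite{H} and Milman and Pajor \cite{MP}, who compared a bounded p.d.f.\ with a uniform one. Jensen's inequality is applied to section functions as in Fradelizi \cite{F97}. Controlling a gauge by its mean and the inradius is standard; see \cite{BGVV}. The main new step is to show that, for a distribution that competes with $Y_\theta$, any nonlinearity of the log-density has less effect on the half-ball than on the moment constraints.

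We have not estimated $c_0$. The exact value of $p_n(\de)$ for $\de>c_0\sqrt n$ is not determined here.

\section{Proofs of Theorem~\ref{th:exact} and Corollary~\ref{cor}}\label{sec:exact}

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $x=(x_1,x')$, and $h(\cdot)$ denotes differential entropy. By Stirling's formula,
\[
b_n:=\frac1{\omega_n(n+2)^{n/2}}\asymp\sqrt n\,(2\pi e)^{-n/2}.
\]
Besides Pr\'ekopa's theorem that marginals of log-concave functions are log concave, we use the following known facts.
\begin{enumerate}[(F1)]
\item If $T\ge0$ has a log-concave survival function and $ET>0$, then $ET^2\le2(ET)^2$, and $P(T\le\ep ET)\le\ep$ for $0<\ep<1$ \cite[Chapter 2]{BP}. This applies if $T$ has a log-concave p.d.f.
\item If $Z$ has a log-concave p.d.f.\ on $\R$, then $E|Z-z|\ge\frac12\sqrt{\Var Z}$ for all real $z$ \cite[proof of Lemma 2.1]{P1}.
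\item If $X$ has a log-concave p.d.f.\ $f$ on $\R^n$, then $\Var\ln f(X)\le n$. This is due to Nguyen and to Wang; see \cite{FMW}.
\item If $V$ is uniform on $\sqrt N B^N$, $K$ is closed and $d>0$, then
\[
P(V\in K+dB^N)\ge\min\big(\tfrac12,\ e^{d/2}P(V\in K)\big).
\]
Indeed, $V$ is a projection of a uniform point on the sphere of radius $\sqrt N$ in $\R^{N+2}$, which has Ricci curvature $1$. So the left-hand side is at least $\Phi(\Phi^{-1}(P(V\in K))+d)$ by \cite{BL}.
\item If $\Theta$ is uniform on the unit sphere of a linear hyperplane in $\R^n$ and $\varphi$ is $1$-Lipschitz, then $P(|\varphi(\sqrt n\Theta)-E\varphi(\sqrt n\Theta)|>d)\le Ce^{-cd^2}$ for $d>0$. This is L\'evy's concentration inequality.
\end{enumerate}

Throughout this section, $n\ge2$, $0<\de\le\sqrt n$, and $t:=\de/\sqrt n$. We first reparametrize the family $(Y_\theta)$ by its slope $\si$ and extend it to all slopes.

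\begin{lemma}\label{lem:family}
The function $\theta\mapsto\si$ is an increasing bijection of $(0,\infty)$ onto $(0,s)$. For $0\le\si<s$, let $g_\si$ be the p.d.f.\ of the corresponding $Y_\theta$. For $\si\ge s$, let $g_\si$ be the p.d.f.\ of $Y_\infty$ with its first coordinate multiplied by $s/\si$, and put $\ka:=0$. Then
\begin{equation}\label{eq:g}
\begin{gathered}
g_\si(x)=M(\si)e^{-\si x_1}1\{Q_\si(x)>0\},\\
Q_\si(x):=\tfrac12\big(q(x_1)-|x'|^2\big),\qquad q(y):=n+1+\ka(1-y^2)+2\si y,
\end{gathered}
\end{equation}
where $0\le\ka\le1$, with $\ka=1$ at $\si=0$. The function $M(\si)$ agrees with \eqref{eq:par} on $(0,s)$, is continuous on $[0,\infty)$, and satisfies $M(0)=b_n$ and
\[
(\ln M)'(\si)=\frac{1-\ka}\si\qquad(\si>0).
\]
This derivative increases from $0$ to $1/s$ on $(0,s)$.
\end{lemma}

\begin{proof}
Write $U=U_\theta$. Since $\int_{B^n}e^{-\theta x_1}dx=(2\pi/\theta)^{n/2}I_{n/2}(\theta)$, the first coordinate of $U$ has mean $-\ell$ and variance $\ell'$. Integration by parts against $(1-|x|^2)/2$ shows that each other coordinate has variance $E(1-|U|^2)/2=\ell/\theta$. Hence
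\begin{equation}\label{eq:ric}
\ell'=1-\ell^2-(n+1)\ell/\theta.
\end{equation}
Substituting $\big(-\ell+\sqrt{\ell'}\,x_1,\sqrt{\ell/\theta}\,x'\big)$ into the p.d.f.\ of $U$ now gives \eqref{eq:g} for $Y_\theta$. For $\si\ge s$, \eqref{eq:g} follows from the definition of $Y_\infty$, with
\begin{equation}\label{eq:Mlarge}
M(\si)=\si e^{-s^2}(2\pi)^{-(n-1)/2}.
\end{equation}

Let a dot denote $\ell^{-1}d/d\theta$. From \eqref{eq:ric} and $\ka=\si^2/(\theta\ell)$ we get
\[
(\si^2)^{\displaystyle\cdot}=D:=n+1-2\si^2-(n-1)\ka,\qquad
\dot\ka=\frac\ka{\si^2}\big(D-\ka(1+\ka)\big).
\]
Put $F:=2\ka^2-D=2\si^2-(1-\ka)(n+1+2\ka)$. We claim that
\begin{equation}\label{eq:DF}
D>0\quad\text{and}\quad F>0\qquad\text{for all }\theta>0.
\end{equation}
By \eqref{eq:ric}, $\ell=\frac\theta{n+2}-\frac{\theta^3}{(n+2)^2(n+4)}+O(\theta^5)$ as $\theta\downarrow0$. So $1-\ka\sim2\si^2/(n+4)$, and \eqref{eq:DF} holds for small $\theta$. At a zero of $D$,
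\[
\dot D=(n-1)\ka^2(1+\ka)/\si^2>0.
\]
At a zero of $F$, we have $\dot\ka=-2\ka^2/(n+1+2\ka)$, and so
\[
\dot F=(4\ka+n-1)\dot\ka+2D=\frac{2\ka^2(n+3)}{n+1+2\ka}>0.
\]
Thus neither function has a first zero, which proves \eqref{eq:DF}.

It follows that $\si$ increases in $\theta$. Further,
\[
\Big(\frac{1-\ka}\si\Big)^{\displaystyle\cdot}=\frac{(1+\ka)F}{2\si^3}>0,\qquad
(\ln M)^{\displaystyle\cdot}=\frac{\dot\ka}{2\ka}+\frac{n\ka(\ka-1)}{2\si^2}+\ka=\frac{(1-\ka)D}{2\si^2}.
\]
The second identity gives the formula for $(\ln M)'(\si)$. The first one gives $\ka<1$, since $(1-\ka)/\si\to0$ as $\theta\downarrow0$.

Finally, $\si^2$ is the variance of the p.d.f.\ proportional to $\big(z(1-\frac z{2\theta})\big)_+^{(n-1)/2}e^{-z}$. Hence $\si\to s$ and $\ka\to0$ as $\theta\to\infty$. The continuity of $M$ at $s$ follows from \eqref{eq:g} by dominated convergence.
\end{proof}

For every $\si\ge0$ and $X\in L_n$, the first two moments give
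\begin{equation}\label{eq:EQ}
EQ_\si(X)=1=\int Q_\si g_\si.
\end{equation}
Also, $Q_\si>0$ on $H_\de$. Put
\[
I(a):=\int_{H_\de}e^{-\ip ax}dx,\qquad J(\si):=\int_{H_\de}g_\si=M(\si)I(\si e_1).
\]

\begin{lemma}\label{lem:J}
The function $J$ has a unique minimizer $\si_*$ on $[0,\infty)$. It lies in $(0,s)$ and corresponds to the only positive root of \eqref{eq:root}. Moreover,
\begin{equation}\label{eq:Jup}
J_*:=J(\si_*)<J(s)\le\frac{Ct^n}{1+\de}.
\end{equation}
\end{lemma}

\begin{proof}
We have $(\ln J)'=(1-\ka)/\si-m(\si)$, where $m(\si)$ is the mean of the p.d.f.\ on $(0,\de)$ proportional to $e^{-\si y}(\de^2-y^2)^{(n-1)/2}$. The function $m$ is positive and decreasing, and $m(\si)<1/\si$. By Lemma~\ref{lem:family}, $(\ln J)'$ has exactly one zero, which lies in $(0,s)$, and changes sign there from $-$ to $+$. For \eqref{eq:Jup}, use $M(s)\asymp b_n$ and $I(se_1)\le\min(\omega_n\de^n,\omega_{n-1}\de^{n-1}/s)$.
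\end{proof}

Now fix $X\in L_n$, with upper semicontinuous p.d.f.\ $f$. The origin is interior to its support. Choosing a subgradient $a$ of $-\ln f$ at $0$, write
\[
f(x)=f(0)e^{-\ip ax-W(x)},
\]
where $W\colon\R^n\to[0,\infty]$ is convex and lower semicontinuous, and $W(0)=0$. Put
\[
\si:=|a|,\qquad w:=EW(X)=h(X)+\ln f(0)<\infty.
\]
Let $\xi$ have p.d.f.\ $e^{-\ip ax}/I(a)$ on $H_\de$. Let $\zeta$ have p.d.f.\ $Q_\si g_\si$, and let $\eta:=O\zeta$, where $O$ is an orthogonal matrix with $a=\si Oe_1$. By \eqref{eq:EQ}, $1\le EQ_\si(O^{-1}X)_+$. Therefore
\begin{equation}\label{eq:mult}
P(X\in H_\de)=f(0)I(a)\,Ee^{-W(\xi)},\qquad M(\si)\le f(0)\,Ee^{-W(\eta)}.
\end{equation}
Among the halves of the ball $\de B^n$, the integral of $e^{-\ip ax}$ is least over the half where this function is below $1$. So
\begin{equation}\label{eq:half}
I(a)\ge I(\si e_1),\qquad\text{with equality only if }a=\si e_1.
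\end{equation}
The task is thus to compare the two expectations in \eqref{eq:mult}.

Let $T:=W(X)+\mathcal E$, with $\mathcal E$ independent of $X$. Then $(X,T)$ has the log-concave p.d.f.
\begin{equation}\label{eq:lift}
f(0)e^{-\ip ax-u}1\{u\ge W(x)\}.
\end{equation}

\begin{lemma}\label{lem:W}
We have $W\le w$ on $\frac14B^n$, and $\si\le\sqrt n+w+1$.
\end{lemma}

\begin{proof}
Let $x\mapsto\ip vx-\beta$ be an affine minorant of $W$, so that $\beta\ge0$. By (F2), for $|x|\le\frac14$,
\[
w\ge E(\ip vX-\beta)_+\ge|v|/4-\beta\ge\ip vx-\beta.
\]
Taking the supremum over the minorants proves the first claim. Next, (F1) gives $\Var W(X)\le\Var T\le(w+1)^2$. Since $\si^2=\Var\ip aX=\Var(\ln f(X)+W(X))$, the second claim follows from (F3).
\end{proof}

The next lemma gives dimension-free bounds for any $X$ that does at least as well as the proposed minimizer.

\begin{lemma}\label{lem:apriori}
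There is an absolute constant $t_1>0$ such that, if $t\le t_1$ and $P(X\in H_\de)\le J_*$, then
\begin{equation}\label{eq:apriori}
w\le C,\qquad\si\le C\sqrt n,\qquad f(0)\le Cb_n,\qquad t\big((a_1)_-+|a'|\big)\le C.
\end{equation}
\end{lemma}

\begin{proof}
After an orthogonal map fixing $e_1$, we may assume that $a$ lies in the span of $e_1,e_2$. Put $N:=n-2$, and write $x=(y,z)$ and $X=(S,Z)$ in $\R^2\times\R^N$. If $N=0$, regard $\R^N$ as a point of volume $1$. The function
\[
A(y,\rho,u):=\vol_N\{z\colon|z|\le\rho,\ W(y,z)\le u\}
\]
is log concave. By \eqref{eq:lift}, $(S,T)$ has p.d.f.\ $f(0)e^{-\ip ay-u}A(y,\infty,u)$, and $Z$ is conditionally uniform on $\{z\colon W(S,z)\le T\}$ given $(S,T)$. So the ratio $A(S,|Z|,T)/A(S,\infty,T)$ is uniform on $(0,1)$ if $N\ge1$, and it equals $1$ if $N=0$. Since $E|Z|\le\sqrt N$, Jensen's inequality yields
\[
\ln A(0,\sqrt N,w+1)\ge E\ln A(S,|Z|,T)\ge w-h(S,T)-\ln f(0).
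\]
Here $h(S,T)\le h(S)+h(T)\le\ln(2\pi e)+1+\ln(w+1)$.

Let $K:=\{W\le w+1\}$ and $K_0:=\{z\colon(0,z)\in K\}$. With $V$ as in (F4), put $\alpha:=P(V\in K_0)$ and $\Lambda:=f(0)/b_n$. As $\vol_N(\sqrt NB^N)\asymp1/b_n$, we have shown that
\begin{equation}\label{eq:alpha}
\Lambda\alpha\ge\frac{ce^w}{w+1}.
\end{equation}

Assume $t\le\frac1{20}$, and put $d:=1/(16t)$. Consider the points $(y,tz)$ with
\[
y_1>0,\qquad|y|<t,\qquad|z|\le\sqrt N,\qquad z\in K_0+dB^N.
\]
They belong to $H_\de$. Since $B^n\subseteq4K$ by Lemma~\ref{lem:W}, they also belong to $(t+4t+4td)K\subseteq K/2$, where $W\le(w+1)/2$. Integrating $f$ over these points and using (F4), we get
\[
P(X\in H_\de)\ge ct^n\Lambda e^{-w/2}\min\big(\tfrac12,\alpha e^{d/2}\big)\int_{y_1>0,\,|y|<1}e^{-t\ip ay}dy.
\]
Let $\beta:=t((a_1)_-+|a_2|)$. Restrict the last integral to $0<y_1<\frac12$ and $\frac14<|y_2|<\frac12$, with $a_2y_2\le0$. This shows that it is at least $ce^{\beta/4}/(1+t\si)$. By Lemma~\ref{lem:W}, $1+t\si\le(1+\de)(w+2)$. Comparison with \eqref{eq:Jup} now gives
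\[
\frac{e^{\beta/4-w/2}}{w+2}\,\min\big(\Lambda/2,\ \Lambda\alpha e^{d/2}\big)\le C.
\]
The minimum is at least $\Lambda\alpha/2$. So \eqref{eq:alpha} implies $w+\beta\le C$, and hence $\si\le C\sqrt n$. Using \eqref{eq:alpha} again, we get $\min(\Lambda/2,ce^{d/2})\le C$. If $t_1$ is small enough, then $d$ is so large that this forces $\Lambda\le C$.
\end{proof}

\begin{lemma}\label{lem:eta}
Assume \eqref{eq:apriori}. There are absolute constants $c_1,C_1>0$ such that
\[
P(\ip v\eta>\rho)\ge c_1e^{-C_1\rho^2}\qquad\text{if }|v|=1\text{ and }0\le\rho\le c_1\sqrt n.
\]
\end{lemma}

\begin{proof}
It suffices to consider $\zeta$. Under $g_\si$, the concave function $Q_\si$ is positive, with mean $1$ and a log-concave survival function. By (F1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
P(\zeta\in A)^2\le2\int_Ag_\si\qquad\text{for all Borel sets }A.
\end{equation}
As $\int x_1^2g_\si\le1$, this gives $P(|\zeta_1|\le3)\ge\frac12$.

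The p.d.f.\ $\psi$ of $\zeta_1$ is log concave and proportional to $q(y)_+^{(n+1)/2}e^{-\si y}$. Since $\si\ka\le s$, we have $|(\ln\psi)'(0)|=\si\ka/(n+1+\ka)\le1$. Thus $\psi(y)\le\psi(0)e^{|y|}$, and so $\psi(0)\ge c$. For $|y|\le c\sqrt n$, the bound $\si\le C\sqrt n$ gives $q\asymp n$ and $|q'|\le C\sqrt n$, while $|q''|\le2$. Hence $(\ln\psi)''\ge-C$ and $\psi(y)\ge ce^{-Cy^2}$ for such $y$.

Given $\zeta_1=y$ in this range, the projection of $\zeta'$ on any unit vector has p.d.f.\ proportional to $(q(y)-z^2)_+^{n/2}$. That p.d.f.\ is at least $ce^{-Cz^2}$ for $|z|\le c\sqrt n$. So the projection of $\zeta$ on a plane containing $e_1$ and $v$ has p.d.f.\ at least $ce^{-C|x|^2}$ for $|x|\le c\sqrt n$. Integrate it over the disc with center $(\rho+c')v$ and a small absolute radius $c'$.
\end{proof}

\begin{lemma}\label{lem:compare}
Assume \eqref{eq:apriori}, and let $\gamma,\ep\in(0,1)$. There is $t_2>0$, depending only on $\gamma$ and $\ep$, with the following property. If $t\le t_2$ and $K$ is a closed convex set with $\gamma B^n\subseteq K$ and $P(\eta\in K)\ge\gamma$, then
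\[
P(\xi\notin\ep K)\le\ep P(\eta\notin K).
\]
\end{lemma}

\begin{proof}
Let $\rho:=\sup\{r\colon rB^n\subseteq K\}\ge\gamma$. If $\rho\ge c_1\sqrt n$ and $t\le\ep c_1$, then $H_\de\subseteq\ep K$ and there is nothing to prove. So assume $\rho<c_1\sqrt n$. Then $K$ misses an open half-space at distance $\rho$ from the origin, and Lemma~\ref{lem:eta} gives
\begin{equation}\label{eq:etaK}
P(\eta\notin K)\ge c_1e^{-C_1\rho^2}.
\end{equation}
The gauge $\|x\|_K:=\inf\{r>0\colon x\in rK\}$ is convex and $(1/\rho)$-Lipschitz. Below, $c_\gamma,C_\gamma$ are positive and depend only on $\gamma$.

\emph{Step 1: the mean of the gauge.} Under $g_\si$, the variable $|x'|$ has a log-concave p.d.f.\ and second moment $n-1$. By (F1) and \eqref{eq:CS}, with probability at least $1-\gamma/2$ we have $|\zeta_1|\le C_\gamma$ and $|\zeta'|\ge c_\gamma\sqrt n$. Write
\[
\eta=\zeta_1Oe_1+|\zeta'|\tilde\Theta,
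\]
where $\tilde\Theta$ is uniform on the unit sphere of $(Oe_1)^\perp$. Since $P(\eta\in K)\ge\gamma$, we get $\|\sqrt n\tilde\Theta\|_K\le C_\gamma$ with probability at least $\gamma/2$. By (F5), $E\|\sqrt n\tilde\Theta\|_K\le C_\gamma$.

The projections of a standard Gaussian vector on any two linear hyperplanes are at mean distance at most $2$. Passing to polar coordinates in each hyperplane, we conclude that
\begin{equation}\label{eq:mean}
E\|\sqrt n\Theta\|_K\le C_\gamma
\end{equation}
also for $\Theta$ uniform on the unit sphere of $e_1^\perp$.

\emph{Step 2: the tail of $\xi$.} Let $\xi^0$ have p.d.f.\ proportional to $e^{-(a_1)_+x_1}$ on $H_\de$. Then $\xi^0=\xi^0_1e_1+R\Theta$ with $0\le R\le t\sqrt n$. The p.d.f.\ of $\xi^0_1$ on $(0,\infty)$ is a nonincreasing function times $e^{-(n-1)y^2/(2\de^2)}$. So $P(\xi^0_1>tu)\le Ce^{-cu^2}$ for $u>0$. Since
\[
\|\xi^0\|_K\le\xi^0_1/\rho+t\|\sqrt n\Theta\|_K,
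\]
it follows from \eqref{eq:mean} and (F5) that, for $t\le\ep/(4C_\gamma)$,
\[
P(\xi^0\notin\ep K)\le Ce^{-c\ep^2\rho^2/t^2}.
\]

Put $v:=a-(a_1)_+e_1$, so that $t|v|\le C$ by \eqref{eq:apriori}. The density of $\xi$ with respect to $\xi^0$ is $e^{-\ip vx}/Ee^{-\ip v{\xi^0}}$. Its denominator is at least $1$, because $E\ip v{\xi^0}\le0$. The tail bound for $\xi_1^0$ and (F5) also give $Ee^{-2\ip v{\xi^0}}\le C$. By the Cauchy--Schwarz inequality,
\[
P(\xi\notin\ep K)\le Ce^{-c\ep^2\rho^2/t^2}.
\]
As $\rho\ge\gamma$, this is at most $\ep$ times the right-hand side of \eqref{eq:etaK} once $t$ is small in terms of $\gamma$ and $\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By Lemma~\ref{lem:J}, the value $J_*$ is attained by the vector $Y_\theta$ in the statement. Suppose that $X\in L_n$, $P(X\in H_\de)\le J_*$ and $t\le t_1$. It suffices to show that $f=g_{\si_*}$ almost everywhere when $t$ is below an absolute constant.

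By \eqref{eq:mult}, \eqref{eq:apriori} and $M(\si)\ge b_n$, we have $Ee^{-W(\eta)}\ge c$. Put $K_u:=\{W\le u\}$. In view of Lemma~\ref{lem:W}, there are absolute constants $u_1\ge1$ and $0<\gamma\le\min(c_1,\frac14)$ such that
\begin{equation}\label{eq:good}
\gamma B^n\subseteq K_u\quad\text{and}\quad P(\eta\in K_u)\ge\gamma
\end{equation}
for $u=u_1$. Let $u_0\in[0,u_1]$ be the infimum of all $u>0$ satisfying \eqref{eq:good}.

If $0<u<u_0$, then either $P(\eta\notin K_u)\ge\frac34$, or $K_u$ misses an open half-space at distance $\gamma$ from the origin. In both cases $P(W(\eta)>u)\ge c$, by Lemma~\ref{lem:eta}. Hence, for an absolute constant $c_2>0$,
\[
\Delta:=E\min(W(\eta),1)\ge c\min(u_0,1)\ge c_2u_0.
\]
Let $\ep:=c_2/(2+2c_2)$, and assume also that $t\le t_2(\gamma,\ep)$. By convexity, $\ep K_u\subseteq K_{\ep u}$. So, for $u>u_0$, Lemma~\ref{lem:compare} gives
\[
P(W(\xi)>\ep u)\le\ep P(W(\eta)>u)\le\ep P(W(\eta)>\ep u).
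\]
Integrating in $\ep u$ over $(0,1)$, we obtain
\[
1-Ee^{-W(\xi)}\le E\min(W(\xi),1)\le\ep u_0+\ep\Delta\le\Delta/2.
\]
On the other hand, $1-Ee^{-W(\eta)}\ge(1-e^{-1})\Delta$. Thus $Ee^{-W(\xi)}\ge Ee^{-W(\eta)}$, strictly unless $\Delta=0$. By \eqref{eq:mult} and \eqref{eq:half},
\[
J_*\ge P(X\in H_\de)\ge f(0)I(\si e_1)\,Ee^{-W(\eta)}\ge J(\si)\ge J_*.
\]
Equality throughout forces $\si=\si_*$, $a=\si_*e_1$, $\Delta=0$ and $f(0)=M(\si_*)$. So $f=g_{\si_*}$ almost everywhere on the support of $g_{\si_*}$. Both functions are p.d.f.'s, so they agree almost everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:DF}, for $0<\si<s$,
\[
\frac{2(\si^2-1)_+}{n-1}\le1-\ka\le\frac{2\si^2}{n+1}.
\]
Put $\si=\tau\sqrt{n+1}$. Integrating $(\ln M)'$, we get $\ln(M(\si)/b_n)=\tau^2+O(n^{-1}\ln n)$, uniformly in $0\le\tau\le1/\sqrt2$.

Let $\varphi_n$ be the p.d.f.\ of the first coordinate of $\sqrt{n+1}\,U_0$. Then
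\[
I(\si e_1)=\omega_n\de^n\int_0^\infty e^{-\tau\de y}\varphi_n(y)\,dy.
\]
Since $\varphi_n\to\Phi'$ uniformly and in $L^1$, replacing $\varphi_n$ by $\Phi'$ changes the integral by $o(1)/(1+\tau\de)$. The resulting integral is $e^{\tau^2\de^2/2}\Phi(-\tau\de)\asymp1/(1+\tau\de)$. Now minimize $J$ over $[0,s]$ and apply Theorem~\ref{th:exact}.
\end{proof}

\section{Proof of Theorem~\ref{th:ball}}

We prove an inequality on each ray from the origin. It contains a linear term, which will integrate to zero when the mean is zero. The dimension is denoted by $m$ here, since the case $m=n-1$ is needed later. Let $m\ge1$, $p\ge1$, $t>0$, and
\begin{equation}\label{eq:rayconst}
k:=m+p,\qquad t^m\le\frac p{2k},\qquad\la:=p\Big(\frac1{k+1}-\frac tk\Big),\qquad\mu:=\frac p{kt^m}.
\end{equation}

\begin{lemma}\label{lem:ray}
Under \eqref{eq:rayconst}, for all $a\in\R$ and $z\in(0,\infty]$,
\[
\int_0^z(1-r^p-\la ar)_+\,r^{m-1}e^{ar}dr\le\mu\int_0^{\min(z,t)}r^{m-1}e^{ar}dr.
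\]
\end{lemma}

\begin{proof}
By limiting arguments, we may assume $z<\infty$ and $p>1$. With $x:=m/k\in(0,1)$, we have $t^m\le(1-x)/2\le e^{-3x/2}\le(1+\frac3{2k})^{-m}$. Also, $m\la\le\frac pk\ln t^{-m}$, so that $t^m(1+m\la)\le\frac pk(\frac12+\frac1e)$. Thus
\begin{equation}\label{eq:cond}
t\le\frac{2k}{2k+3},\qquad\la>0,\qquad1+m\la\le\mu.
\end{equation}
The expression $1-r^p-\la ar$ is positive for $0\le r<\rho$ and negative for $r>\rho$, where $v:=1/\rho$ solves $v-v^{1-p}=\la a$. The function $a\mapsto v$ is increasing and convex on $\R$, with $v(0)=1$.

If $z\le t$, put $z_1:=\min(z,\rho)$. Integrating the term with $\la$ by parts bounds the left-hand side by $(1+m\la)\int_0^{z_1}r^{m-1}e^{ar}dr$, and \eqref{eq:cond} applies. For $z>t$, it suffices to prove that
\[
H(a):=\mu\int_0^tr^{m-1}e^{ar}dr-\int_0^\rho(1-r^p-\la ar)r^{m-1}e^{ar}dr\ge0.
\]
Note that $H(0)=0$. Put
\[
\chi:=\frac{v^p+p-1}p,\qquad N(a):=\int_0^\rho r^{k-1}e^{a(r-t)}dr-\frac1k,\qquad S(a):=\frac{\rho^ke^{a(\rho-t)}}\chi.
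\]
Then $v'=\la v^p/(p\chi)$ and $1+a\rho'/\rho=1/\chi$. Integration by parts gives
\begin{equation}\label{eq:odes}
aH'+mH=-pe^{ta}N,\qquad aN'+(k+ta)N=S-1-ta/k.
\end{equation}
For $a>-k/t$, differentiation gives
\[
\Big(\ln\frac S{1+ta/k}\Big)'=\frac{\Gamma(a)}{(k+ta)v\chi},\qquad\Gamma(a):=(k+ta)B(a)-tv\chi,
\]
where
\[
B(a):=1-tv\chi-\frac\la p\Big(kv^p+\frac{v^{2p}}\chi\Big).
\]
The functions $v\chi$, $v^p$ and $v^{2p}/\chi$ are convex and increasing in $v$, and hence in $a$. So $B$ is concave and decreasing, and $\Gamma$ is concave on $(-k/t,\infty)$. We have $B(0)=t/k$, $(v\chi)'(0)=2\la/p$ and $B'(0)\le-2t\la/p$. Therefore $\Gamma(0)=0$ and, by \eqref{eq:cond},
\[
\Gamma'(0)\le\frac{t^2}k-\frac{2t(k+1)\la}p=t\Big(\frac{(2k+3)t}k-2\Big)\le0.
\]
Thus $\Gamma\le0$ on $[0,\infty)$. As $a$ moves from $0$ to the left, $\Gamma$ is first nonnegative and then nonpositive; either part may be empty.

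Say that a function on $\R$ has pattern $(*)$ if, for some $a_0\in[-\infty,0]$, it is nonnegative to the left of $a_0$ and nonpositive to the right of $a_0$. Since $S>0$ and $S(0)=1$, the signs of $\Gamma$ show that $S-1-ta/k$ has pattern $(*)$. By \eqref{eq:odes}, for $a\ne0$,
\begin{align*}
(|a|^ke^{ta}N)'&=\operatorname{sign}(a)\,|a|^{k-1}e^{ta}(S-1-ta/k),\\
(|a|^mH)'&=-\operatorname{sign}(a)\,|a|^{m-1}pe^{ta}N.
\end{align*}
Integrating the first identity from $0$ shows that $N$ has pattern $(*)$. By the second, $H\ge0$ on $[0,\infty)$, and $|a|^mH$ first rises and then falls as $a$ moves from $0$ to the left. Finally, the substitution $u=|a|r$ gives
\[
\liminf_{a\to-\infty}|a|^mH(a)\ge\int_0^\infty(\mu-1-\la u)u^{m-1}e^{-u}du=(m-1)!\,(\mu-1-m\la)\ge0.
\]
So $H\ge0$ on $(-\infty,0]$ as well.
\end{proof}

\begin{lemma}\label{lem:polar}
Assume \eqref{eq:rayconst}. Let $\varphi$ be an integrable log-concave function on $\R^m$, positive near $0$, and let $\|\cdot\|$ be as in Theorem~\ref{th:ball}. Then, for some $b\in\R^m$,
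\[
\int(1-\|x\|^p+\ip bx)_+\,\varphi(x)\,dx\le\mu\int_{\|x\|\le t}\varphi(x)\,dx.
\]
\end{lemma}

\begin{proof}
Choose $a\in\R^m$ with $\varphi(x)\le\varphi(0)e^{\ip ax}$ for all $x$, and put $b:=-\la a$. For $\|u\|=1$, the function $r\mapsto\varphi(ru)e^{-r\ip au}$ on $[0,\infty)$ is log concave and largest at $0$. So it is nonincreasing, and it agrees almost everywhere with a positive mixture of the indicators of intervals $[0,z)$. Apply Lemma~\ref{lem:ray} with $\ip au$ in place of $a$, mix over $z$, and integrate over $u$ in polar coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Rescale so that $R=1$. Apply Lemma~\ref{lem:polar} with $m=n$ to the p.d.f.\ of $X$. Since $EX=0$, the left-hand side is at least $1-E\|X\|^p=p/k$. Hence $P(\|X\|\le t)\ge t^n$. If $X$ is uniform on the unit ball of a norm, then $R=1$ and equality holds.
\end{proof}

\section{Proof of Theorem~\ref{th:order}}

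Here we also use the thin-shell theorem of Klartag and Lehec \cite{KL}: $\Var|X|^2\le Cn$ for all $n\ge1$ and $X\in L_n$. Fix $n\ge2$ and $X\in L_n$ with p.d.f.\ $f$, and put
\[
A(y,\rho):=\int_{|z|\le\rho}f(y,z)\,dz,
\]
where now $y\in\R$ and $z\in\R^{n-1}$. This function is log concave.

\begin{lemma}\label{lem:slice}
There is an absolute constant $C_2>0$ such that, if $0\le y\le\frac12$, $R>0$ and $R^2\ge n+C_2y\sqrt n$, then
\[
A(y,R)\ge c\qquad\text{and}\qquad\inf_{b\in\R^{n-1}}\int(R^2-|z|^2+\ip bz)_+\,f(y,z)\,dz\ge c.
\]
\end{lemma}

\begin{proof}
By (F2), the $L^1$ distance from $X_1$ to the span of $1,X_2,\dots,X_n$ is at least $\frac12$. By the Hahn--Banach theorem, there is a Borel function $\psi$ with
\[
|\psi|\le2,\qquad E\psi(X)=0,\qquad E\psi(X)X=e_1.
\]
Let $E_y$ refer to the p.d.f.\ $(1+y\psi)f$, which is at most $2f$. Then $E_yX=ye_1$. The corresponding p.d.f.\ $f_y$ of $X_1$ has variance at most $2$, so $E_y\ln f_y(X_1)\ge-C$. The thin-shell theorem, applied to $X'$, gives
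\[
E_y|X'|^2\le n-1+2y\sqrt{\Var|X'|^2}\le n-1+C_2y\sqrt n\le R^2-1.
\]

Let $F_x$ be the conditional distribution function of $|X'|$ given $X_1=x$ under the new p.d.f. Then $A(x,\rho)\ge\frac12f_y(x)F_x(\rho)$, and $F_{X_1}(|X'|)$ is uniform on $(0,1)$ under that p.d.f. By Jensen's inequality,
\[
\ln A(y,R)\ge E_y\ln A(X_1,|X'|)\ge-C.
\]

Next, fix $b$ and put $\varphi(z):=|z|^2-\ip bz$. The function $\Psi(x,u):=\int(u-\varphi(z))_+f(x,z)\,dz$ is log concave, and it is nondecreasing in $u$. For $u(x):=1+E_y(\varphi(X')\mid X_1=x)$, we have $\Psi(x,u(x))\ge\frac12f_y(x)$ and $E_yu(X_1)\le R^2$. So Jensen's inequality gives $\ln\Psi(y,R^2)\ge-C$.
\end{proof}

\begin{lemma}\label{lem:sliceball}
If $0\le y\le1/(4\sqrt n)$ and $0<\rho\le\sqrt n$, then $A(y,\rho)\ge c(\rho/\sqrt n)^{n-1}$.
\end{lemma}

\begin{proof}
Put $m:=n-1$, $R:=\sqrt{n+C_2}$ and $\rho_0:=R(n+1)^{-1/m}$. By Lemma~\ref{lem:W}, $f(y,\cdot)$ is positive near $0$. Apply Lemma~\ref{lem:polar} to it with $p=2$, $\|z\|=|z|/R$ and $t=\rho/R$. Together with Lemma~\ref{lem:slice}, this gives
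\[
A(y,\rho)\ge\frac{n+1}2\Big(\frac\rho R\Big)^m\frac c{R^2}\ge c\Big(\frac\rho R\Big)^m\qquad\text{for }0<\rho\le\rho_0.
\]
The last bound also holds at $\rho=R$, by Lemma~\ref{lem:slice}. On $[\rho_0,R]$, the function $m\ln\rho$ exceeds its chord by at most $\frac m8(R/\rho_0-1)^2\le C$. Since $\ln A(y,\cdot)$ is concave, the bound extends to this interval with a smaller $c$. It remains to use $(R/\sqrt n)^m\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
Let $\de\le\sqrt n$. Apply Lemma~\ref{lem:sliceball} with $\rho=\de\sqrt{1-1/n}$ and $0<y<\min(1,\de)/(4\sqrt n)$. For these values, $y^2+\rho^2<\de^2$. Integration in $y$ gives
\[
P(X\in H_\de)\ge c\,\frac{\min(1,\de)}{\sqrt n}\Big(\frac\de{\sqrt n}\Big)^{n-1}\ge\frac{c\,(\de/\sqrt n)^n}{1+\de}.
\]
The matching upper bound on $P(Y_\infty\in H_\de)=J(s)$ is \eqref{eq:Jup}.

Now let $\de=\sqrt n+u$ with $0\le u\le1$. By the previous case, $P(X\in H_\de)\ge c/\sqrt n$. If $0<y<cu$ with $c$ small, then $y^2+n+C_2y\sqrt n<\de^2$. So Lemma~\ref{lem:slice} also gives $P(X\in H_\de)\ge cu$.

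For the upper bound we may assume $n\ge3$. Then the p.d.f.\ of $|G|^2/2$ is at most $C/\sqrt n$. Since $\de^2/2\le s^2+u\sqrt n$,
\[
P(Y_\infty\in H_\de)\le P\big(s^2-\mathcal E<|G|^2/2<s^2+u\sqrt n\big)\le C(u+1/\sqrt n).
\]
The case $u>1$ follows from the case $u=1$ by monotonicity.
\end{proof}

\end{document}
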